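# Self-Calibration and Collective Hallucination: A Jury Theorem without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents who learn whether to vote or abstain when their only feedback is the verdict of their own jury. Existing jury theorems for confidence-gated voting assume that the truth is revealed after each calibration round. Without it, the electorate produces the very evidence that selects the electorate. We prove that, in every finite jury of independent agents that beats a coin toss, removing a member who usually disagrees with the verdict strictly increases accuracy. Repeated removal leads to a unique *core*, which sufficiently self-confident agents find on their own. We then derive a jury theorem in which a bounded expected lead of correct votes suffices, whatever the number $N$ of agents. Finally, we determine the order of prior confidence required when the lead is a power of $N$. Too little confidence can be worse than almost none: a jury that starts out 99% accurate can, with probability tending to one, silence all its competent members and be wrong forever.

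## 1 Introduction

Aggregating unreliable judgments is a basic task in *Artificial Intelligence*, and *epistemic social choice* asks when voting performs it well. One way to improve a vote is to let unreliable agents withdraw. In Karge's framework of *epistemic filtering* [9], each agent holds a Beta belief about its own competence, revises it after learning whether it was right, and votes only if it is confident enough.

Juries, however, are most needed where nobody announces the right answer. The framework suggests a substitute, since it defines public votes in every calibration round but never counts them. We ask what happens if they are counted, and **each agent calibrates against the verdict instead of the truth**.

**The Condorcet Jury Theorem.** The classical theorem (CJT) has a non-asymptotic part, which compares the accuracy of finite juries, and an asymptotic part, by which accuracy tends to one. We prove a counterpart of each.

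### 1.1 Our Voting Framework: Self-Calibration

In each round, the confident agents vote and the majority verdict is announced. Every agent then records a success if its private choice matched the verdict, and a failure otherwise. Agents begin with $\kappa$ more pseudo-successes than pseudo-failures, and vote whenever their successes are in the majority.

This feedback is biased in two ways. A voter influences the verdict by which it is judged, and an agent who withdraws changes the standard for everybody else.

**Example 1.** A jury with competences $0.9,0.9,0.9,0.2$ has accuracy $0.8775$ when ties are broken by a coin. The last agent matches the verdict about 32% of the time. It therefore loses confidence, and its withdrawal raises the accuracy to $0.972$. With competence $0.45$, it would match the verdict about 53% of the time and grow ever more confident, despite being worse than chance.

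### 1.2 Related Work

**Generalizations of the Condorcet Jury Theorem.** Call $\sum_i(2p_i-1)$ the *lead* of a jury with competences $p_i$. If competences are bounded away from 0 and 1, full-participation voting is asymptotically correct exactly when the lead grows faster than $\sqrt N$ [2]; see also [12]. The revised version of [9] determines optimal participation rules and shows that filtering can rescue a below-chance population. Both versions assume correct feedback.

**Learning Competence without Labels.** Estimating competence from agreement goes back at least to Dawid and Skene [5]. Baharad et al. [1] study self-consistent voting weights. Li and Yu [10] iterate weighted majority voting and bound the error of its one-step version. Dekel and Shamir [6] prune annotators who disagree with a classifier trained on the crowd's labels. Sevüktekin and Singer [14] show that agreement with one's peers preserves the ordering of competences in above-chance committees. The idea of discounting dissenters is thus not ours. To our knowledge, it was not known to improve every finite above-chance jury, or to have an order-independent outcome.

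The closest quantitative result is due to Bonald and Combes [3]. They identify a lead $L$ well below $\sqrt N$ as the hard regime, where earlier guarantees for iterative methods can fail. Their non-iterative estimator covers it using all $\Theta(N^2)$ pairwise agreement counts and, with the other parameters fixed, $O(N\log N/L^2)$ tasks. Under the hypotheses of Theorem 3, we obtain asymptotically correct verdicts after the same order of rounds, with one counter per agent and one feedback bit per round. Centrally weighted rules can attain a smaller final error. Our concern is what equal votes and individual abstention achieve.

**Contributions.** We prove the following.

1. Removing dissenters strictly improves accuracy and leads to a unique core (Theorem 1).
2. With confident priors, and with high probability, self-calibration reaches the core without ever falling below the accuracy of the full jury (Theorem 2).
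3. A lead of $4+1/\gamma$ suffices to filter out all agents with $2p_i-1\le-\gamma$, which yields an asymptotic jury theorem (Theorem 3). The term $1/\gamma$ is sharp (Proposition 1).
4. For leads $L$ between $N^\delta$ and $O(\sqrt N)$, the prior confidence needed in the worst case has order $\sqrt N\log N/L$. Below this order, permanent error can be asymptotically certain (Theorem 4).

### 1.3 Motivational Scenario

Language models are increasingly adapted using their own majority answers as labels [15]. An initially wrong plurality is known to reinforce itself in an idealized model of such training [16]. Theorem 4 exhibits a different kind of *collective hallucination*, in which the majority is initially almost always right. Competent agents have fluctuating records, so some lose confidence by chance. Consistently wrong agents have steady records, and can outlast enough competent ones to take over the verdict.

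## 2 Preliminaries

**The Formal Voting Framework.** Let $\mathcal A=\{1,\dots,N\}$ be the set of agents. We condition throughout on the ground truths $\Omega_1,\Omega_2,\ldots\in\{-1,1\}$. Agent $i$ privately chooses $X_{i,t}=\xi_{i,t}\Omega_t$ in round $t$, where the signs $\xi_{i,t}$ are independent and $\mathbb P(\xi_{i,t}=1)=p_i\in[0,1]$. We write $q_i=1-p_i$ and $x_i=2p_i-1$.

**Confidence and Updating.** Agent $i$ enters round $t$ with belief $\mathrm{Beta}(\alpha_{i,t},\beta_{i,t})$. We use the gate of [9] with $p_{\rm critical}=\tau_{\rm abstain}=1/2$: the agent votes if its belief gives probability above $1/2$ to a competence above $1/2$. This holds exactly when its *score* $s_{i,t}=\alpha_{i,t}-\beta_{i,t}$ is positive. All scores start at a positive integer $\kappa$, the *prior confidence*. The electorate, verdict and update are

$$A_t=\{i:s_{i,t}>0\},\qquad Y_t=\operatorname{sgn}\sum_{i\in A_t}X_{i,t},\qquad s_{i,t+1}=s_{i,t}+X_{i,t}Y_t .$$

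If the sum is zero, $Y_t$ is a fair coin. Abstainers also update and may return.

**Accuracy and Agreement.** Let $(\xi_i)$ be the signs of one round, and put $\operatorname{sgn}0=0$. For $A\subseteq\mathcal A$, define

$$V_A=\sum_{i\in A}\xi_i,\qquad \mu(A)=\sum_{i\in A}x_i,\qquad G_A(k)=\mathbb E\operatorname{sgn}(V_A+k)\quad(k\in\mathbb Z),$$

$$\theta(A)=G_A(0),\qquad d_i(A)=\mathbb E[\xi_i\operatorname{sgn}V_A].$$

Electorate $A$ has lead $\mu(A)$ and accuracy $(1+\theta(A))/2$. Agent $i$ matches its verdict with probability $(1+d_i(A))/2$, which is Rae's notion of a voter's success [13].

The function $G_A$ is nondecreasing. For $i\in A$ and $B=A\setminus\{i\}$,

$$\theta(A)=p_iG_B(1)+q_iG_B(-1),\qquad d_i(A)=p_iG_B(1)-q_iG_B(-1).\tag{1}$$

Thus $d_i(A)-x_i\theta(A)=2p_iq_i(G_B(1)-G_B(-1))\ge0$. Together with independence, this gives

$$d_i(A)\ge x_i\theta(A)\ \text{ for all } i,\quad\text{with equality if } i\notin A.\tag{2}$$

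**Definition 1 (Dissenter).** A member $i\in A$ is a *dissenter* of $A$ if $d_i(A)\le0$.

Replacing every $p_i$ by $1-p_i$ and every $\Omega_t$ by $-\Omega_t$ changes nothing that the agents observe. Some assumption that breaks this symmetry, such as $\theta(\mathcal A)>0$, is therefore unavoidable.

**Fundamentals of Bernoulli Sums.** Let $K$ be a finite sum of independent Bernoulli variables, with $\pi_k=\mathbb P(K=k)$. We use three known facts.

- **(F1)** The support is an interval, and $\pi_k^2\ge\pi_{k-1}\pi_{k+1}$ (Newton's inequalities).
- **(F2)** For all $k\in\mathbb Z$, $\ \pi_{k-1}\pi_k^2+\pi_{k-2}\pi_k\pi_{k+1}\ge2\pi_{k-1}^2\pi_{k+1}$ (Hillion and Johnson [7, Theorem A.2 and Corollary A.3]).
- **(F3)** With $k_0=\lfloor\mathbb EK\rfloor$, the sequence $\pi_k$ is nondecreasing for $k\le k_0$ (Darroch [4]), and $\mathbb P(K\ge k_0)\ge1/2$ (Jogdeo and Samuels [8]).

## 3 Probabilistic Modeling of Dissent and Withdrawal

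We first relate the scores to the quantities $d_i$. We then determine what happens when a dissenter leaves.

**Martingales and Filtration.** Let $\mathcal H_t$ be generated by the signs and coins of rounds $1,\dots,t$. Then $A_t$ is $\mathcal H_{t-1}$-measurable, and

$$\mathbb E[X_{i,t}Y_t\mid\mathcal H_{t-1}]=d_i(A_t),\qquad \mathbb E[Y_t\Omega_t\mid\mathcal H_{t-1}]=\theta(A_t).$$

We use a standard maximal form of the Azuma–Hoeffding inequality.

**Lemma 1.** *Let $Z_t\in\{-1,1\}$ be adapted. Let $J$ be a random set of rounds with $\{t\in J\}\in\mathcal H_{t-1}$, such that $\mathbb E[Z_t\mid\mathcal H_{t-1}]\ge a$ whenever $t\in J$. Put $\nu_t=|J\cap[1,t]|$ and $\Sigma_t=\sum_{u\in J,\,u\le t}Z_u$. For all $\lambda,h>0$,*

$$\mathbb P\big(\exists t:\ \Sigma_t\le(a-\lambda/2)\nu_t-h\big)\le e^{-\lambda h}.$$

**Proof.** By Hoeffding's lemma, $\exp(-\lambda\Sigma_t+\lambda a\nu_t-\lambda^2\nu_t/2)$ is a supermartingale starting at 1. Apply Ville's maximal inequality. ∎

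**The Effect of a Withdrawal.** For the rest of this section, let all $p_i\in(0,1)$ and put $r_i=p_i/q_i$. For a set $B$, write $f(s)=\mathbb P(V_B=s)$ and $G=G_B$.

**Lemma 2.** *Suppose $f(s)>0$, $0<r<1$ and $\mathbb P(V_B>s)>\frac{2r}{1-r}f(s)$. Then*

$$f(s+2)>rf(s)\qquad\text{and}\qquad f(s+2)+r^2f(s-2)>2rf(s).$$

**Lemma 3.** *Suppose $G(-1)>0$, and let $\rho=G(-1)/G(1)$. Then:*

*(i) $G(0)-G(-1)>\rho\,(G(1)-G(0))$;*

*(ii) if $G(-2)>0$, then $G(-2)<\rho\,G(0)$ and $G(-2)<\rho^2G(2)$.*

**Proof Sketch.** By (F2), an exponentially tilted Bernoulli-sum mass function is strictly convex at any point of its support from which it later more than doubles. This gives Lemma 2. Lemma 3 follows by treating the two parities of $|B|$ separately. Full proofs are in Appendices A.1 and A.2.

**Theorem 1 (Dissenter Theorem).** *Let all $p_i\in(0,1)$, let $\theta(A)>0$, and let $i$ be a dissenter of $A$. Then:*

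*(a) $p_i<1/2$;*

*(b) $\theta(A\setminus\{i\})>\theta(A)$;*

*(c) every other dissenter of $A$ is a dissenter of $A\setminus\{i\}$.*

**Proof.** First let $B=A\setminus\{i\}$. By (1), $G(1)\ge\theta(A)>0$ and $G(-1)\ge r_iG(1)>0$. Since $\mathbb P(|V_B|\le1)>0$, we have $G(-1)<G(1)$. Hence $r_i\le\rho<1$, which proves (a). By (1) and Lemma 3(i),

$$\theta(B)-\theta(A)=q_i\big[(G(0)-G(-1))-r_i(G(1)-G(0))\big]>0,$$

which proves (b).

For (c), take any two dissenters, named $i,j$ so that $r_i\le r_j$. We show that each remains a dissenter when the other leaves. Now let $B=A\setminus\{i,j\}$. The first step, applied to $j$, gives $G_{B\cup\{i\}}(-1)\ge r_jG_{B\cup\{i\}}(1)>0$. Dividing by $q_i$, this reads

$$r_iG(0)+G(-2)\ \ge\ r_j\big(r_iG(2)+G(0)\big)>0 .$$

Monotonicity gives $G(0)>0$. With $\lambda=r_i/r_j\in(0,1]$, rearranging yields

$$G(-2)\ \ge\ (1-\lambda)\,r_jG(0)+\lambda\,r_j^2G(2)>0 .$$

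If $r_j\ge\rho$, this contradicts Lemma 3(ii). So $r_i\le r_j<\rho$, and (1) gives $d_i(B\cup\{i\})<0$ and $d_j(B\cup\{j\})<0$. ∎

**Corollary 1 (The Core).** *Let all $p_i\in(0,1)$ and $\theta(A)>0$. Removing any nonempty set of dissenters strictly increases accuracy. Moreover, removing dissenters until none is left always ends in the same electorate, the* core *of $A$.*

**Proof.** By (b) and (c), a set of dissenters can be removed one at a time, with a gain at each step. Uniqueness is Newman's diamond argument [11]. If $i\ne j$ are dissenters, then $A\setminus\{i\}$ and $A\setminus\{j\}$ have unique cores by induction on $|A|$. By (c), both equal the core of $A\setminus\{i,j\}$. ∎

**Example 2.** Three natural variants of (b) are false.

- *Removing a below-chance agent can hurt.* Competences $1,0.3,0.3,0.48$ give accuracy $0.5184$, which falls to $0.51$ without the last agent. By continuity, the effect persists if $1$ is lowered slightly.
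- *Equal votes matter.* With weights $4,3,2$ and competences $0.9,0.99,0.2$, the last agent matches the verdict with probability $0.287$. Removing it lowers the accuracy from $0.9126$ to $0.9$.
- *The agreement threshold $1/2$ cannot be raised.* In a large odd jury with common competence $p>1/2$, everyone matches the verdict with probability close to $p$, and removing any one member lowers the accuracy.

## 4 Derivation of Accuracy Guarantees and Their Limits

Agents do not know $d_i(A)$. They see only their own noisy scores, and may leave and return many times. Nevertheless, confident agents carry out the removal process of Corollary 1.

Let $\mathcal R$ consist of $\mathcal A$ and all sets obtained from it by successively removing dissenters. Let $A^*$ be the core of $\mathcal A$.

**Theorem 2 (Non-Asymptotic Jury Theorem).** *Let all $p_i\in(0,1)$ and $\theta(\mathcal A)>0$. Let $g$ be the smallest nonzero value of $|d_i(A)|$ over $i\in\mathcal A$ and $A\in\mathcal R$. With probability at least*

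$$1-2N\exp\Big(-\frac{g^2}{2}\Big\lfloor\frac{\kappa}{2N}\Big\rfloor\Big),$$

*all of the following hold: $\theta(A_t)\ge\theta(\mathcal A)$ in every round, no agent with $p_i\ge1/2$ ever abstains, and $A_t=A^*$ for all large $t$.*

**Proof Sketch.** An agent who has abstained $\lfloor\kappa/2N\rfloor$ times is unlikely to return, so temporary absences affect at most $\kappa/2$ rounds. By Theorem 1(c), an agent who is not yet a dissenter had positive drift in all other rounds, and so keeps a positive score. The electorate therefore stays in $\mathcal R$. The full proof is in Appendix A.3.

The constant $g$ depends on the jury and may be very small. For a bound that is uniform over large juries, we estimate the drifts through the lead.

**Lemma 4.** *Let $0<\gamma\le1$, $L\ge4+1/\gamma$ and $\ell=\min\{1,L/\sqrt N\}$. If $\mu(A)\ge L$, then $\theta(A)\ge\ell/10$, and every agent with $x_i\le-\gamma$ has $d_i(A)\le-\gamma^2\ell/30$.*

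**Proof Sketch.** By (F3), the piecewise linear extension of $G_B$ is nonnegative and concave on $[3-L,\infty)$ whenever $\mu(B)\ge L$. Both bounds follow by comparison with chords. See Appendix A.4.

**Theorem 3 (Jury Theorem with a Bounded Lead).** *Let $\gamma,L,\ell$ be as in Lemma 4, let $\varphi>0$, and let $D=\{i:x_i\le-\gamma\}$. Suppose that*

$$\mu(\mathcal A)\ge L\qquad\text{and}\qquad\mu(\mathcal A\setminus D)\ge L+2\varphi N .$$

*Put $t_0=120\kappa/(\gamma^2\ell)$. With probability at least $1-Ne^{-\varphi\gamma^2\kappa\ell/240}$, all rounds $T\ge t_0+1$ satisfy $A_T\cap D=\emptyset$ and $\mu(A_T)\ge\varphi N$. In each such round, the truth wins a strict majority with probability at least*

$$1-Ne^{-\varphi\gamma^2\kappa\ell/240}-e^{-\varphi^2N/2}.\tag{3}$$

**Proof.** Note that $\varphi<1/2$. Put $g=\gamma^2\ell/30$, so that $t_0=4\kappa/g$. Let $\zeta\ge2$ be the first round with $\mu(A_\zeta)<L$, or $\infty$ if there is none. Before $\zeta$, Lemma 4 and (2) give the drift bounds in the table. We apply Lemma 1 with $J=\{t<\zeta\}$ to the score increments, negated in the first row.

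| Agents | Drift | $(\lambda,h)$ | For all $t<\zeta$ | Failure probability at most |
|---|---|---|---|---|
| $x_i\le-\gamma$ | $\le-g$ | $(g,\kappa)$ | $s_{i,t+1}<2\kappa-gt/2$ | $e^{-g\kappa}$ |
| $0\le x_i<\varphi$ | $\ge0$ | $(g/4,\kappa/2)$ | $s_{i,t+1}>\kappa/2-gt/8$ | $e^{-g\kappa/8}$ |
| $x_i\ge\varphi$ | $\ge\varphi g$ | $(2\varphi g,\kappa)$ | $s_{i,t+1}>0$ | $e^{-2\varphi g\kappa}$ |

All these conclusions hold with probability at least $1-Ne^{-\varphi g\kappa/8}$. Assume that they do, and let $t<\zeta$.

If $t\le t_0$, every agent with $x_i\ge0$ belongs to $A_{t+1}$. Hence $\mu(A_{t+1})\ge\mu(\mathcal A)\ge L$.

If $t\ge t_0$, then $A_{t+1}$ avoids $D$ and contains every agent with $x_i\ge\varphi$. Hence $\mu(A_{t+1})\ge\mu(\mathcal A\setminus D)-\varphi N\ge L+\varphi N$.

In neither case is $t+1=\zeta$. So $\zeta=\infty$, and the first claim follows. Hoeffding's inequality, applied conditionally on $\mathcal H_{T-1}$, gives (3). ∎

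For fixed $\gamma$ and $\varphi$, take $\kappa=\lceil480\log N/(\varphi\gamma^2\ell)\rceil$. Then (3) tends to one, and $t_0=O(\log N/\ell^2)$.

**Example 3.** Use the two competences simulated in [9], with $3n+16$ agents at $0.75$ and $5n$ agents at $0.35$. The lead is eight votes for every $n$, so the accuracy of the full jury tends to $1/2$. For $n\ge16$, Theorem 3 applies with $\gamma=0.3$, $L=8$ and $\varphi=1/12$. Thus feedback that is initially almost a coin toss leads to accuracy tending to one.

The required lead is optimal up to an additive constant.

**Proposition 1.** *For each $0<\gamma\le1/2$, there is a sequence of juries with $N\to\infty$, all $x_i\in\{-\gamma,\gamma\}$, and a constant lead of at least $1/\gamma-2\gamma$, such that $0<\theta(\mathcal A)\to0$ and $A^*=\mathcal A$.*

The proof is in Appendix A.5. By Theorem 2, the probability that anybody ever leaves such a jury tends to zero as $\kappa\to\infty$.

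### 4.1 Collective Hallucination

We now show that the prior confidence in Theorem 3 has the right order. A *two-type jury* consists of *sound* agents, with $p_i=3/4$, and *contrarians*, with $p_i=0$. Write $\mu=\mu(\mathcal A)$.

**Theorem 4 (Permanent Hallucination).** *For every $0<\delta\le1/2$ there is $c>0$ with the following property. Consider two-type juries with $N\to\infty$ and $N^\delta\le\mu=O(\sqrt N)$. If*

$$\kappa\to\infty\qquad\text{and}\qquad\kappa\le c\,\frac{\sqrt N\log N}{\mu},$$

*then, with probability tending to one, from some round onwards exactly the contrarians vote and every verdict is wrong.*

**Proof Sketch.** The contrarians stay until correct verdicts outnumber wrong ones by $\kappa$. Before that happens, chance alone silences far more than $\mu$ sound agents. We prove this simultaneously for all relevant verdict sequences, which removes the dependence between scores and verdicts. The verdicts then turn wrong and drive out the remaining sound agents. The full proof is in Appendix A.6.

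For large $N$, these juries satisfy the hypotheses of Theorem 3 with $\gamma=1$, $L=\mu$ and $\varphi=1/8$. They therefore succeed with probability tending to one when $\kappa\ge C\sqrt N\log N/\mu$, for a suitable constant $C$. The two thresholds differ only by a constant factor.

**Corollary 2 (Non-Monotonicity in Confidence).** *Fix $a\in(1/2,1)$. There are constants $c,C>0$ and a sequence of two-type juries, with full-participation accuracy tending to $a$, for which the probability that the contrarians eventually abstain forever is*

1. *at least $a-o(1)$ if $\kappa=1$;*
2. *$o(1)$ if $\kappa\to\infty$ and $\kappa\le c\log N$;*
3. *$1-o(1)$ if $\kappa\ge C\log N$.*

The proof is in Appendix A.7. Under truthful feedback, the contrarians would leave for good after $\kappa$ rounds in all three cases.

## 5 Summary and Future Work

We have shown that epistemic filtering can work without ground truth. Under equal votes, usual disagreement with an above-chance verdict identifies a member whose departure helps, and further departures of this kind never invalidate that conclusion. A bounded lead can then be amplified to asymptotic certainty, provided that agents are slow enough to doubt themselves.

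Three questions remain. First, Theorem 4 uses agents who are always wrong and a lead of at least $N^\delta$. We have not proved a matching lower bound on $\kappa$ for bounded leads, or for competences bounded away from zero. Second, Example 2 shows that stricter gates lose the monotonicity of Theorem 1, and their limiting electorates remain to be described. Third, an application to language models would require knowing which correlations between agents preserve Theorem 1.

## Appendix

### A.1 Proof for Lemma 2

Put $w_j=r^{-j}f(s+2j)$. The inequalities in (F1) and (F2) are unchanged by this tilt, so they hold for $w$. The hypothesis says that $\sum_{j\ge1}r^jw_j>2w_0\sum_{j\ge1}r^j$. Hence $w_k>2w_0$ for some $k\ge1$, and $w_0,\dots,w_k$ are positive.

Let $R_j=w_{j-1}/w_j$ for $0\le j\le k$. By (F1), $R_j$ is nondecreasing. Dividing (F2) by $w_{j-1}w_jw_{j+1}$ gives $R_{j+1}+R_{j-1}\ge2R_j$ for $1\le j<k$. Since $R_1\cdots R_k<1/2$, we have $R_1=1/(1+y)$ for some $y>0$. So $w_1>w_0$, which is the first claim.

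Suppose the second claim fails, that is, $w_1+w_{-1}\le2w_0$. Then $R_0\le1-y$, and so $R_1-R_0\ge y^2/(1+y)$. Convexity gives $R_j\ge(1+(j-1)y^2)/(1+y)$ for $1\le j\le k$. Therefore

$$\frac{w_0}{w_k}\ \ge\ (1+y)^{-k}\prod_{j=0}^{k-1}(1+jy^2).$$

Let $E_j$ and $O_j$ be the even and odd parts of the polynomial $(1+y)^j$. Since $\binom j{2m+1}\le j\binom j{2m}$, we have $O_j\le jyE_j$. Thus $E_{j+1}=E_j+yO_j\le(1+jy^2)E_j$, and the product above is at least

$$E_k=\tfrac12\big((1+y)^k+(1-y)^k\big).$$

As $1-y\ge R_0\ge0$, this gives $w_0/w_k\ge1/2$, a contradiction. ∎

### A.2 Proof for Lemma 3

Suppose $f(s)>0$ and $G(-s-1)>0$. Since $G(-s+1)=G(-s-1)+2f(s)$, the ratio $r=G(-s-1)/G(-s+1)$ lies in $(0,1)$ and satisfies

$$\frac{2r}{1-r}f(s)=G(-s-1)=\mathbb P(V_B>s)-\mathbb P(V_B\le s)<\mathbb P(V_B>s).$$

So Lemma 2 applies to this pair $(s,r)$.

*Case 1: $|B|$ is even.* Take $s=0$, so that $r=\rho$. We have $G(0)-G(-1)=G(1)-G(0)=f(0)>0$, which gives (i). Also $G(-2)=G(-1)-f(2)$ and $G(2)=G(1)+f(-2)$. Using $(1-\rho)G(1)=2f(0)$, we obtain

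$$\rho G(0)-G(-2)=f(2)-\rho f(0),$$

$$\rho^2G(2)-G(-2)=f(2)+\rho^2f(-2)-2\rho f(0).$$

Both are positive by Lemma 2.

*Case 2: $|B|$ is odd.* Write $(a,b,c)=(G(-2),G(0),G(2))$. Then

$$b-a=2f(1),\qquad c-b=2f(-1),\qquad G(-1)=\tfrac{a+b}2,\qquad G(1)=\tfrac{b+c}2 .$$

Take $s=-1$, so that $r=b/c$. Lemma 2 gives $b-a>(b/c)(c-b)$, that is, $b^2>ac$. As $\rho=(a+b)/(b+c)$,

$$G(0)-G(-1)-\rho\,(G(1)-G(0))=\rho b-a=\frac{b^2-ac}{b+c}>0,$$

$$\rho^2c-a=\frac{(c-a)(b^2-ac)}{(b+c)^2}>0 .$$

This proves (i) and (ii). ∎

### A.3 Proof for Theorem 2

Let $m=\lfloor\kappa/2N\rfloor$. We may assume $m\ge1$. By Theorem 1, each $A\in\mathcal R$ has $\theta(A)\ge\theta(\mathcal A)$ and contains all agents with $p_i\ge1/2$. By (2), it follows that $d_i(A)\le-g$ for $i\notin A$. Let $\zeta$ be the first round with $A_\zeta\notin\mathcal R$.

*Step 1: Two likely events.* Fix an agent $i$. Apply Lemma 1 to its negated increments on $J=\{t<\zeta:i\notin A_t\}$, with $a=\lambda=g$ and $h=gm/2$. A completed spell of abstention starts at score 0 and ends at score 1, so the negated increments over $J$ have a negative sum whenever $i$ returns. Hence the following holds except with probability $e^{-g^2m/2}$.

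**(E1)** For $t\le\zeta$, if $i$ has abstained at least $m$ times before round $t$, then $i\notin A_t$.

Next apply Lemma 1 to the increments on $J'=\{t<\zeta:d_i(A_t)>0\}$, with $a=g$, $\lambda=2g$ and $h=\kappa/2$. The following holds except with probability $e^{-g\kappa}\le e^{-g^2m/2}$.

**(E2)** All partial sums of $i$'s increments over $J'$ exceed $-\kappa/2$.

Assume (E1) and (E2) for all agents. By a union bound, this event has at least the probability stated in the theorem.

*Step 2: The electorate stays in $\mathcal R$.* Let $B_t$ be the set of agents who have abstained fewer than $m$ times before round $t$. We prove by induction that $B_t\in\mathcal R$, that $A_t\subseteq B_t$, and that $B_t\setminus A_t$ consists of dissenters of $B_t$. By Theorem 1(c), these statements imply $A_t\in\mathcal R$. They hold for $t=1$.

Suppose they hold up to round $t$, so that $\zeta\ge t+1$. For $u\le t$ we have $B_u\setminus B_{u+1}\subseteq B_u\setminus A_u$, so $B_{u+1}$ arises from $B_u$ by removing dissenters. In particular $B_{t+1}\in\mathcal R$. By (E1), $A_{t+1}\subseteq B_{t+1}$.

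Let $j\in B_{t+1}$ not be a dissenter of $B_{t+1}$. By Theorem 1(c), $d_j(B_u)>0$ for every $u\le t$. So each round $u\le t$ with $A_u=B_u$ lies in $j$'s set $J'$. In every other round $u\le t$, some agent abstains for one of its first $m$ times. There are at most $Nm\le\kappa/2$ such rounds. By (E2),

$$s_{j,t+1}>\kappa-\kappa/2-\kappa/2=0 .$$

Thus $j\in A_{t+1}$. This completes the induction and shows that $\zeta=\infty$.

*Step 3: Convergence.* The sets $B_t$ decrease to some $B\in\mathcal R$, whose members abstain only finitely often. So $A_t=B$ for all large $t$.

Fix a set $A$, a dissenter $i$ of $A$, and a round $u$. On the event that $A_t=A$ for all $t\ge u$, the score of $i$ stays positive while following an i.i.d. $\pm1$ walk with mean $d_i(A)\le0$. This event has probability zero. There are countably many triples $(A,i,u)$, so almost surely $B$ has no dissenter. By Corollary 1, $B=A^*$. ∎

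### A.4 Proof for Lemma 4

Let $\mu(B)\ge L$, and let $U$ be uniform on $[-1,1]$ and independent of the signs. The function $y\mapsto\mathbb E\operatorname{sgn}(V_B+U+y)$ agrees with $G_B$ on the integers. We denote it by $G_B$ as well.

By (F3), there is $v\in|B|+2\mathbb Z$ with $v>\mu(B)-2$ such that $\mathbb P(V_B\ge v)\ge1/2$ and the density of $V_B+U$ is nondecreasing on $(-\infty,v+1)$. Therefore $G_B$ is concave on $[-v-1,\infty)$, and $G_B(1-v)=2\mathbb P(V_B\ge v)-1\ge0$. Since $1-v<3-L$,

$$G_B\text{ is nonnegative and concave on }[3-L,\infty).\tag{4}$$

As $\operatorname{Var}V_A\le N$, Chebyshev's inequality gives $G_A(3-L+2\sqrt N)\ge1/2$. By (4), monotonicity and $L\ge5$,

$$\theta(A)\ge\frac12\min\Big\{1,\frac{L-3}{2\sqrt N}\Big\}\ge\frac{\ell}{10}.$$

Now let $x_i\le-\gamma$. If $i\notin A$, then (2) gives $d_i(A)\le-\gamma\ell/10$, which suffices. If $i\in A$, then $B=A\setminus\{i\}$ has lead at least $L$, and (4) gives $G_B(-1)\ge\frac{L-4}{L-2}G_B(1)$. By (1),

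$$d_i(A)\le-G_B(1)\,\frac{|x_i|(L-3)-1}{L-2}.$$

The fraction increases in both $|x_i|$ and $L$. At $|x_i|=\gamma$ and $L=4+1/\gamma$, it equals $\gamma^2/(1+2\gamma)\ge\gamma^2/3$. Finally, $G_B(1)\ge\theta(A)\ge\ell/10$. ∎

### A.5 Proof for Proposition 1

Let $k$ be the largest integer with $(k+1)\gamma^2<1$. Take $n+k$ agents with $x_i=\gamma$ and $n$ agents with $x_i=-\gamma$. The lead is $k\gamma\ge1/\gamma-2\gamma$.

Fix $i$ with $x_i=-\gamma$, and let $B=\mathcal A\setminus\{i\}$. Write $V_B=P+Q$, where $P$ comes from $n-1$ pairs of opposite types and $Q$ from the remaining $k+1$ agents. The variable $P$ is a sum of i.i.d. symmetric variables with support $\{-2,0,2\}$. By the local central limit theorem, $\varepsilon_n:=\mathbb P(P=0)\to0$ and $\mathbb P(P=2j)/\varepsilon_n\to1$ for each fixed $j$.

By symmetry, $\mathbb E\operatorname{sgn}(P+v)=(v+o(1))\varepsilon_n$ for each fixed integer $v$. Averaging over $Q$ gives $G_B(\pm1)=((k+1)\gamma\pm1+o(1))\varepsilon_n$. By (1),

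$$\theta(\mathcal A)=(k\gamma+o(1))\varepsilon_n,\qquad d_i(\mathcal A)=\big(1-(k+1)\gamma^2+o(1)\big)\varepsilon_n .$$

Both are positive for large $n$. By Theorem 1(a), agents of the other type are not dissenters either. ∎

### A.6 Proof for Theorem 4

There are $n=2(N+\mu)/3$ sound agents. Let $\eta_t=Y_t\Omega_t$ and $W_t=\eta_1+\dots+\eta_t$. In round $t+1$, each contrarian has score $\kappa-W_t$, and sound agent $i$ has score $\kappa+\sum_{u\le t}\xi_{i,u}\eta_u$. We take $N$ large, and write "w.h.p." for "with probability tending to one".

*Step 1: A lower tail bound.* There is an absolute constant $c_0\in(0,1/4]$ such that, for $t\ge\kappa$, a sound agent $i$, and any *fixed* signs $e_1,\dots,e_t$ with sum at most $\kappa$,

$$\mathbb P\Big(\sum_{u\le t}\xi_{i,u}e_u\le-\kappa\Big)\ge c_0^{\,b},\qquad b=\lceil18\kappa^2/t\rceil.\tag{5}$$

Indeed, the terms are independent, and each equals $-1$ with probability $1/4$ or $3/4$. A block of $l\ge1$ terms falls at least $\sqrt l/2$ below its mean with probability at least some absolute $c_0$. For large $l$ this follows from the Berry–Esseen theorem. For bounded $l$, use the outcome in which all terms equal $-1$.

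If $b\le t$, split the terms into $b$ blocks, each of length at least $t/(2b)$. With probability at least $c_0^b$, the sum lies at least $\sqrt{bt/8}\ge3\kappa/2$ below its mean, which is at most $\kappa/2$. If $b>t$, all terms equal $-1$ with probability at least $4^{-t}\ge c_0^b$. This proves (5).

Now set

$$M=\frac{72\log(1/c_0)}{\delta},\qquad c=\frac1{16M},\qquad t_1=\max\Big\{\kappa,\Big\lceil\frac{M\kappa^2}{\log N}\Big\rceil\Big\},\qquad t_2=\lceil N^{1-\delta}\rceil .$$

Then $t_1=O(N^{1-2\delta}\log N)=o(t_2)$. For $t\ge t_1$, the bound (5) is at least $c_0N^{-\delta/4}\ge N^{-\delta/2}$.

*Step 2: The contrarians survive the first $t_1$ rounds.* Let $A$ contain all contrarians, so that $\mu(A)\le\mu$. If they form a strict majority of $A$, then $\theta(A)=-1$. Otherwise $A$ has at least $N/4$ sound members, and $\operatorname{Var}V_A\ge N/9$. With $\Phi$ the standard normal distribution function, Berry–Esseen gives

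$$\theta(A)\le2\Phi(3\mu/\sqrt N)-1+O(N^{-1/2})\le\bar\theta:=2\Phi(4\mu/\sqrt N)-1 .$$

The second inequality uses $\mu\to\infty$ and $\mu=O(\sqrt N)$. We have $\bar\theta\le4\mu/\sqrt N$, and $\bar\theta\le1-\varepsilon$ for some constant $\varepsilon\in(0,1/2]$.

We claim that $\bar\theta t_1\le(1-\varepsilon)\kappa$. This is clear if $t_1=\kappa$. Otherwise $t_1\le2M\kappa^2/\log N$, and so $\bar\theta t_1\le8Mc\kappa=\kappa/2$. In both cases,

$$\kappa^2/t_1\ge\min\{\kappa,\ \log N/(2M)\}\to\infty .$$

Apply Lemma 1 to $-\eta_t$ until $W$ first reaches $\kappa$, with $a=-\bar\theta$, $\lambda=\varepsilon\kappa/t_1$ and $h=\varepsilon\kappa/2$. This gives

$$\mathbb P(\exists t\le t_1:\ W_t\ge\kappa)\le e^{-\varepsilon^2\kappa^2/(2t_1)}\to0 .$$

*Step 3: The verdicts turn wrong.* Fix $t\in[t_1,t_2]$ and signs $e_1,\dots,e_t$ with sum below $\kappa$. The number of sound agents with $\sum_{u\le t}\xi_{i,u}e_u\le-\kappa$ is binomial, with mean at least $\frac23N^{1-\delta/2}$. By the Chernoff bound, it falls below $\frac13N^{1-\delta/2}$ with probability at most $\exp(-N^{1-\delta/2}/12)$.

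There are at most $2^{t_2+1}$ choices of $t$ and of the signs, and $t_2=o(N^{1-\delta/2})$. So w.h.p. the count is at least $\frac13N^{1-\delta/2}\ge\frac13N^{3/4}$ for all choices at once. In particular, this holds for the realized signs $\eta_1,\dots,\eta_t$ whenever $W_t<\kappa$. Thus, w.h.p., for all $t\in[t_1,t_2]$,

$$W_t<\kappa\quad\Longrightarrow\quad\mu(A_{t+1})\le\mu-N^{3/4}/6\le-N^{3/4}/7 .$$

By Hoeffding's inequality, a round with such a lead has a correct verdict with conditional probability at most $e^{-\sqrt N/98}$. W.h.p., no such round up to $t_2$ has a correct verdict. Starting from $W_{t_1}<\kappa$, induction now gives $\eta_t=-1$ for all $t_1<t\le t_2$.

*Step 4: The error is permanent.* In round $t_2+1$, all contrarians vote, and sound agent $i$ has score at most

$$\kappa+t_1-\sum_{t_1<u\le t_2}\xi_{i,u}.$$

The sum has mean $(t_2-t_1)/2$. By Hoeffding's inequality and a union bound, w.h.p. all these scores are at most $-t_2/4$.

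As long as exactly the contrarians vote, every verdict is wrong, their scores rise, and each sound score has drift $-1/2$. By Lemma 1, applied to the negated increments with $a=1/2$, $\lambda=1$ and $h=t_2/4$, the probability that any sound agent ever returns is at most $Ne^{-t_2/4}\to0$. ∎

### A.7 Proof for Corollary 2

Choose $z>0$ with $\Phi(z\sqrt2)=a$, and take two-type juries with $\mu/\sqrt N\to z$. Since $\operatorname{Var}V_{\mathcal A}\sim N/2$, their accuracy tends to $a$. Part 2 follows from Theorem 4 with $\delta=1/4$, and part 3 from Theorem 3.

For part 1, let $\kappa=1$ and run a second process on the same signs and coins, with truthful feedback. There the contrarians abstain from round 2 onwards. Each of the $n$ sound agents independently keeps a positive score forever with probability $2/3$. So w.h.p. at least $n/2$ of them always vote, and by Hoeffding's inequality the verdicts of rounds $2,\dots,N$ are all correct. W.h.p., all sound scores in round $N+1$ exceed $N/4$, while the contrarians' scores equal $1-N$.

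If the first verdict is also correct, the two processes agree up to the start of round $N+1$. All of this happens with probability at least $a-o(1)$. While exactly the sound agents vote, we have $\theta\ge1/2$. By (2), their drifts are then at least $1/4$, and the contrarians' drifts are at most $-1/2$. By Lemma 1, the electorate ever changes again with probability at most $Ne^{-N/8}$. ∎
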